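\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\setlist{nosep,leftmargin=*}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{eg}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}

\title{Sharp entropy bounds for bounded trajectories\\ of signed time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
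\maketitle

\begin{abstract}
The topological entropy of a network of $n$ scalar nonlinear time-varying subsystems is known to be at most $n$ times a growth rate computed from the Jacobian.
For every signed interconnection graph, we determine the smallest constant that can replace $n$, assuming that trajectories are bounded, the Jacobian is bounded and uniformly continuous in the state, and the couplings of prescribed sign stay away from zero.
The constant is additive over strongly connected components.
For a strongly connected graph, it equals $0$ for a sign-consistent chain, $1$ for a sign-consistent ring of any length, and $n-1$, $n-2$, or $n-3$ in all other cases, according to two parity tests.
It is approached by smooth periodic systems with arbitrarily weak linear coupling.
In particular, the graphs that force zero entropy in this class of systems are exactly the cascades of chains, and the answer is the same if all subsystems are required to be contracting.
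\end{abstract}

\section{Introduction}\label{sec:intro}
Topological entropy, introduced in \cite{AKM} and recast by Bowen \cite{Bowen} as a count of distinguishable trajectories, measures how fast a deterministic system produces information.
It extends to time-varying dynamics \cite{KS}, and in control theory it is tied to the data rate needed for state estimation \cite{Savkin,LM}.
Since it can rarely be computed, one looks for bounds in terms of the vector field, such as the Lyapunov-type bounds of \cite{PM}.

For interconnected systems, bounds based on storage functions were obtained in \cite{MPPF}, and bounds based on Jacobian blocks in \cite{Liberzon}.
Yang and Liberzon \cite{YL} proved that an $n$-dimensional nonlinear time-varying system has entropy
\begin{equation}\label{eq:known}
	h \leq n \max\{\rho, 0\},
\end{equation}
where $\rho$ is either the asymptotic matrix measure of the Jacobian or the spectral abscissa of a Metzler comparison matrix.
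They ask when the entropy of an interconnection can be bounded in terms of its subsystems, and they propose studying special interconnection structures.
The factor $n$ in \eqref{eq:known} is attained by $\dot x = \rho x$, whose trajectories diverge.
Bounded trajectories behave differently.
There a scalar subsystem has zero entropy, so all entropy is created by the interconnection.
How much can be created depends on the signs of the couplings, which a comparison matrix discards.

The qualitative effect of these signs has a long history.
Limit sets of cooperative and competitive systems lie on hypersurfaces \cite{Hirsch}, on which the dynamics can be arbitrary \cite{Smale}.
Bounded solutions of tridiagonal cooperative systems converge \cite{Smillie}, and there are counterparts for periodic and recurrent time dependence \cite{Smith,FGW}.
Time-invariant monotone cyclic feedback systems obey the Poincar\'e--Bendixson theorem \cite{MPSmith,MPSell}.
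Under periodic forcing their limit sets still embed in the plane \cite{Terescak}, while their analogue, the parabolic equation on a circle, can then be chaotic \cite{SF}.
The sign patterns behind these results can be described through compound matrices \cite{Schwarz,WM}.
To our knowledge, this literature gives neither the optimal entropy bound for a given sign pattern nor a complete list of the patterns that exclude chaos.

This paper determines, for every signed graph $G$ of scalar subsystems, the best constant $\kappa(G)$ that can replace $n$ in \eqref{eq:known}.
We assume throughout that trajectories are bounded, that the Jacobian is bounded and uniformly continuous in the state, and that the couplings of prescribed sign stay away from zero.
These assumptions and the constant $\kappa(G)$ are introduced in Section~\ref{sec:pre}.

In Section~\ref{sec:main}, we state the upper bound and its sharpness.
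Strongly connected graphs fall into three classes.
Sign-consistent chains have $\kappa = 0$, sign-consistent rings have $\kappa = 1$ regardless of their length, and all others have $n-3 \leq \kappa \leq n-1$.
Thus the sign structure of a strongly connected network either removes the dimension from \eqref{eq:known} entirely or lowers it by at most three.

In Section~\ref{sec:zero}, we characterize the graphs that force zero entropy, and we lower the constant by one for strongly connected time-invariant systems.
Section~\ref{sec:eg} contains examples.
The proofs are in Section~\ref{sec:proof}, with two lemmas deferred to the appendix, and Section~\ref{sec:end} concludes.

The upper bound rests on showing that the entropy of an invariant measure is carried by a single band of a dominated splitting.
Ruelle's argument \cite{Ruelle} is then applied to that band in both time directions; sets tangent to one band of a dominated splitting also appear in \cite{BC}.
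For sharpness, we adapt the Bruhat-decomposition method of San Martin and Tonelli \cite{SMT} to singular matrices, and use the anti-integrable limit of Aubry and Abramovici \cite{AA}.

\emph{Notations:}
We write $a^+ := \max\{a, 0\}$.
The standard basis of $\R^n$ is $e_1, \ldots, e_n$, and $E_{ij} := e_i e_j^\top$.
The symbols $\mu(\cdot)$, $\alpha(\cdot)$, and $\sigma_1(\cdot) \geq \sigma_2(\cdot) \geq \cdots$ stand for the matrix measure of an induced norm, the spectral abscissa, and the singular values.
The convex hull is $\co(\cdot)$.
Logarithms are natural.

\section{Preliminaries}\label{sec:pre}
We study the interconnection of $n$ scalar subsystems
\begin{equation}\label{eq:sys}
	\dot x_i = f_i(t, x_1, \ldots, x_n), \qquad t \geq t_0, \quad i \in \{1, \ldots, n\}.
\end{equation}
As in \cite{YL}, the vector field $f$ is continuously differentiable in $x$, both $f$ and its Jacobian $\J_x f$ are piecewise continuous in $t$, and the solutions $\xi(t, t_0, x)$ exist for all $t \geq t_0$.

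\subsection{Entropy definition}
Let the initial set $K \subset \R^n$ be compact with nonempty interior.
Let $S(\varepsilon, T)$ be the least number of solutions starting in $K$ such that every solution starting in $K$ stays within distance $\varepsilon$ of one of them on $[t_0, t_0+T]$.
The \emph{topological entropy} of \eqref{eq:sys} is
\[
	h(f, t_0, K) := \lim_{\varepsilon \searrow 0} \limsup_{T \to \infty} \frac{1}{T} \log S(\varepsilon, T).
\]

\subsection{Signed graphs and admissible systems}
A \emph{signed graph} $G$ is a directed graph on $\{1, \ldots, n\}$, without loops or repeated arcs, in which each arc is labeled $+$, $-$, or $*$.
The label $*$ marks a coupling of unknown or changing sign.

\begin{dfn}\label{dfn:adm}
The system \eqref{eq:sys} with initial set $K$ is \emph{admissible} for $G$ if there are a compact box $B$ (a product of intervals) and a constant $c > 0$ such that:
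\begin{enumerate}[(i)]
	\item $\xi(t, t_0, K) \subset B$ for all $t \geq t_0$;
	\item on $[t_0, \infty) \times B$, the Jacobian is bounded and has a modulus of continuity in $x$ that is independent of $t$;
	\item on $[t_0, \infty) \times B$, the off-diagonal entries $a_{ij} = \partial_{x_j} f_i$ satisfy
	\begin{equation}\label{eq:sign}
		a_{ij} = 0 \ \text{ if $j \to i$ is not an arc}, \qquad
		\pm a_{ij} \geq c \ \text{ if $j \to i$ is labeled $\pm$}.
	\end{equation}
\end{enumerate}
\end{dfn}

No sign is imposed on the diagonal entries, and no periodicity or recurrence in $t$ is assumed.
Condition (ii) is automatic for periodic systems and for switching among finitely many time-invariant modes.

Call $G$ \emph{consistent} if no arc is labeled $*$ and any two opposite arcs have the same label.
Forgetting directions then gives a simple undirected graph with signed edges.
A consistent, strongly connected graph is
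\begin{itemize}
	\item a \emph{chain} if the undirected graph is a path, possibly a single vertex;
	\item a \emph{ring} if the undirected graph is a cycle, necessarily with $n \geq 3$;
	\item \emph{cooperative} if every undirected cycle has an even number of negative edges;
	\item \emph{competitive} if every undirected cycle has an even number of positive edges.
\end{itemize}
The last two properties say that changing the signs of some coordinates makes all labels $+$, respectively $-$.
An inconsistent graph has none of the four properties.

\begin{dfn}\label{dfn:kappa}
For a strongly connected signed graph $G$ on $n$ vertices, let $\kappa(G) := 0$ if $G$ is a chain and $\kappa(G) := 1$ if $G$ is a ring. In all other cases, let
\[
	\kappa(G) := \begin{cases}
		n-3 & \text{if $G$ is both cooperative and competitive},\\
		n-2 & \text{if $G$ is exactly one of the two},\\
		n-1 & \text{if $G$ is neither}.
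	\end{cases}
\]
For a general signed graph with strongly connected components $G_1, \ldots, G_m$, let $\kappa(G) := \sum_l \kappa(G_l)$.
\end{dfn}

\subsection{Growth rates}
Number the components so that arcs between them go from lower to higher indices, and write $x = (x^1, \ldots, x^m)$ accordingly.
The Jacobian is then block lower triangular.
Let $\Phi_l(t, s, x)$ be the transition matrix of its $l$-th diagonal block along $\xi(\cdot, t_0, x)$.
We call $\rho_l$ a \emph{growth rate} of the $l$-th component if for each $\delta > 0$ there is a constant $C_\delta$ with
\begin{equation}\label{eq:growth}
	\|\Phi_l(t, s, x)\| \leq C_\delta\, e^{(\rho_l + \delta)(t-s)} \qquad \forall\, t \geq s \geq t_0,\ x \in K.
\end{equation}

The two quantities used in \cite{YL} are
\[
	\hat\mu := \limsup_{t \to \infty} \max_{v \in \co(\xi(t, t_0, K))} \mu(\J_x f(t, v))
\]
and $\alpha(\hat A)$, where the entries of $\hat A$ are obtained by applying the same upper limit and maximum to $\partial_{x_i} f_i$ on the diagonal and to $|\partial_{x_j} f_i|$ off the diagonal.
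Both are growth rates of every component, by Coppel's inequality and the comparison principle for Metzler matrices, respectively.
The same quantities computed from the $l$-th diagonal block alone are growth rates of the $l$-th component.

\section{Entropy bounds from the interconnection graph}\label{sec:main}
Our first theorem is the upper bound.
It is proved in Section~\ref{ssec:upper}.

\begin{thm}\label{thm:upper}
If \eqref{eq:sys} is admissible for $G$ and its components have growth rates $\rho_1, \ldots, \rho_m$, then
\begin{equation}\label{eq:upper}
	h(f, t_0, K) \leq \sum_{l=1}^m \kappa(G_l)\, \rho_l^+.
\end{equation}
\end{thm}

The second theorem shows that \eqref{eq:upper} cannot be improved on any graph, even for smooth periodic systems with weak linear coupling.
It is proved in Section~\ref{ssec:sharp}.

\begin{thm}\label{thm:sharp}
Let $G$ be a signed graph with components $G_1, \ldots, G_m$, and let $\rho_1, \ldots, \rho_m, \gamma > 0$.
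There are a $C^\infty$ time-periodic system
\begin{equation}\label{eq:linear-coupling}
	\dot x_i = g_i(t, x_i) + \sum_{j \neq i} a_{ij}(t)\, x_j, \qquad t \geq 0,
\end{equation}
and a forward-invariant cube $K$, admissible for $G$, such that $\partial_{x_i} g_i \leq \rho_l$ for all $i \in G_l$, all couplings satisfy $|a_{ij}(t)| \leq \gamma$, and
\[
	h(f, 0, K) \geq \sum_{l=1}^m \kappa(G_l)\, \rho_l - \gamma.
\]
\end{thm}

Together, the two theorems give the optimal form of \eqref{eq:known}.

\begin{cor}\label{cor:best}
Let $\mu(\cdot)$ be the matrix measure of a $p$-norm.
Every system admissible for $G$ satisfies
\[
	h(f, t_0, K) \leq \kappa(G)\, \hat\mu^+
	\qquad \text{and} \qquad
	h(f, t_0, K) \leq \kappa(G)\, \alpha(\hat A)^+.
\]
In neither inequality can $\kappa(G)$ be replaced by a smaller nonnegative constant.\end{cor}

\begin{proof}
The inequalities follow from Theorem~\ref{thm:upper}.
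With all $\rho_l = 1$, the systems of Theorem~\ref{thm:sharp} have $\hat\mu, \alpha(\hat A) \leq 1 + n\gamma$ and entropy at least $\kappa(G) - \gamma$.
Let $\gamma \to 0$.
\end{proof}

\begin{rmk}
Boundedness is essential.
On every graph, a linear system $\dot x = (\Id + A)x$ with a small coupling matrix $A$ of zero diagonal has entropy $n$.
Condition (iii) can always be met by relabeling doubtful arcs with $*$, at the price of a possibly larger constant.
A multidimensional subsystem can be handled in the same way after splitting it into coordinates.
\end{rmk}

\begin{rmk}
Computing $\kappa(G)$ requires only the strongly connected components, their vertex degrees, and two sign-assignment tests.
It therefore takes time linear in the size of $G$.
\end{rmk}

\section{Interconnections with zero entropy}\label{sec:zero}
By Definition~\ref{dfn:kappa}, $\kappa(G) = 0$ exactly when every component is a chain.
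The next result says that, up to cascading, the tridiagonal systems of \cite{Smillie,Smith,FGW} are the only time-varying networks in which signs alone exclude chaos.
This remains true if every subsystem is contracting.
The proof is in Section~\ref{ssec:sharp}.

\begin{cor}\label{cor:zero}
For a signed graph $G$, the following are equivalent:
\begin{enumerate}[(a)]
	\item every system admissible for $G$ has zero entropy;
	\item every $C^\infty$ time-periodic system of the form \eqref{eq:linear-coupling} that is admissible for $G$ and satisfies $\partial_{x_i} g_i \leq -1$ for all $i$ has zero entropy;
	\item every strongly connected component of $G$ is a chain.
\end{enumerate}
\end{cor}

For time-invariant systems, the direction of the flow costs one more unit.
The proof is in Section~\ref{ssec:upper}.

\begin{prop}\label{prop:ti}
If $G$ is strongly connected and \eqref{eq:sys} is time-invariant and admissible for $G$, with growth rate $\rho$, then
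\[
	h(f, t_0, K) \leq (\kappa(G) - 1)^+ \rho^+.
\]
\end{prop}

For rings, this recovers the absence of entropy implied by the Poincar\'e--Bendixson theorems of \cite{MPSmith,MPSell}.
We do not claim that Proposition~\ref{prop:ti} is sharp for every graph.

\section{Illustration}\label{sec:eg}
\begin{eg}
Consider the $n$-stage feedback loop
\[
	\dot x_i = -x_i + s_i\, b_i(t) \tanh x_{i-1}, \qquad x_0 := x_n,
\]
with $n \geq 3$, fixed signs $s_i$, and arbitrary piecewise-continuous gains $0 < b_- \leq b_i(t) \leq b_+$.
Large cubes are forward invariant, so the system is admissible for a ring, whatever the initial set.
In the $\infty$-norm, $\hat\mu \leq b_+ - 1$.
Hence \eqref{eq:known} gives $h \leq n (b_+ - 1)^+$, whereas Theorem~\ref{thm:upper} gives $h \leq (b_+ - 1)^+$ for every $n$.
\end{eg}

\begin{eg}
Let $P$ be the path on $100$ vertices with positive arcs in both directions.
Table~\ref{tab:eg} shows that changing one arc can move the optimal constant across almost its entire range.
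The second and third rows have the same comparison matrices, so no bound based on $\hat A$ alone can distinguish them.
\begin{table}[!ht]
\centering
\caption{Optimal constants for graphs on $100$ vertices.}
\label{tab:eg}
\begin{tabular}{lc}
\hline
Graph & $\kappa(G)$ \\
\hline
any acyclic graph, with any labels & $0$ \\
$P$ & $0$ \\
$P$ with the label of one arc reversed & $99$ \\
$P$ with an added signed arc $100 \to 1$ & $1$ \\
$P$ with an added positive arc $3 \to 1$ & $98$ \\
a tree other than a path, with positive arcs in both directions & $97$ \\
\hline
\end{tabular}
\end{table}
\end{eg}

\section{Proofs of main results}\label{sec:proof}
We first express $\kappa(G)$ through exterior powers.
This description is then used for both the upper bound and its sharpness.
In Sections~\ref{ssec:bal}, \ref{ssec:band}, and~\ref{ssec:nil}, $G$ is a strongly connected signed graph on $n$ vertices.

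\subsection{Balanced indices}\label{ssec:bal}
A sign $s \in \{\pm 1\}$ is \emph{permitted} on an arc if it agrees with the label or the label is $*$.
For $J = \{j_1 < \cdots < j_k\}$, let $e_J := e_{j_1} \wedge \cdots \wedge e_{j_k}$, and think of $J$ as the positions of $k$ tokens.
Suppose that $s$ is permitted on an arc $j \to i$, with $j \in J$ and $i \notin J$.
Replacing the factor $e_j$ of $e_J$ by $s e_i$ gives $\pm e_I$, where $I = (J \setminus \{j\}) \cup \{i\}$.
We call this a \emph{move} from $J$ to $I$, and $\pm 1$ its \emph{sign}.

The index $k$ is \emph{balanced} if the $k$-element sets $J$ can be given signs $\epsilon_J$ such that every move from $J$ to $I$ has sign $\epsilon_I \epsilon_J$.
The indices $0$ and $n$ are always balanced.
Let $0 = k_0 < k_1 < \cdots < k_r = n$ be all balanced indices.
The next two lemmas are proved in Appendix~\ref{apx}.

\begin{lem}\label{lem:gap}
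We have $\max_b\, (k_b - k_{b-1}) = \kappa(G) + 1$.
\end{lem}

Fix $L, c > 0$.
Let $\calM$ be the closure of the set of time-one transition matrices of piecewise-continuous systems $\dot z = A(t) z$ satisfying $\|A(t)\| \leq L$ and \eqref{eq:sign}.
It is a compact set of invertible matrices.

\begin{lem}\label{lem:dom}
Let $F$ be a homeomorphism of a compact metric space $Y$, let $M: Y \to \calM$ be continuous, and put $M^{(q)}(p) := M(F^{q-1} p) \cdots M(p)$.
There is a continuous splitting
\[
	\R^n = E^1(p) \oplus \cdots \oplus E^r(p), \qquad \dim E^b(p) = k_b - k_{b-1},
\]
such that $M(p) E^b(p) = E^b(Fp)$, and $|M^{(q)}(p) v'| / |M^{(q)}(p) v| \to 0$ as $q \to \infty$ for all nonzero $v \in E^b(p)$ and $v' \in E^{b'}(p)$ with $b < b'$.
\end{lem}

We refer to the subspaces $E^b$ as \emph{bands}.

\subsection{Entropy is carried by one band}\label{ssec:band}
For a homeomorphism $F$ of a compact metric space $X$, an ergodic invariant probability measure $\nu$, and a factor $W$, let $h_\nu(X|W)$ be the entropy of $\nu$ conditioned on $W$.
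We use three standard facts, none of which requires $W$ to have finite entropy.
\begin{enumerate}[(E1)]
	\item If $W$ is a topological factor, then the Bowen entropy of every fiber of $X \to W$ is at most the supremum of $h_\nu(X|W)$ over ergodic $\nu$. This is the conditional variational principle \cite{LW,DS,Downarowicz}.
	\item Conditional entropy is additive along a tower of factors, and it is multiplied by $|q|$ when $F$ is replaced by $F^q$. It can be computed along any refining sequence of finite partitions that, together with $W$, generates the $\sigma$-algebra \cite{Downarowicz}.
	\item There is a measurable factor $Z$ between $X$ and $W$ such that $h_\nu(Z|W) = 0$ and $\bar\nu := \int \nu_\zeta \otimes \nu_\zeta \, d\zeta$ is ergodic for $F \times F$. Here $\nu = \int \nu_\zeta \, d\zeta$ is the disintegration over $Z$. One can take the relative Pinsker factor \cite{GTW,Glasner}: if $\bar\nu$ were not ergodic, the Furstenberg--Zimmer theorem would give a nontrivial isometric extension of $Z$ within $X$, and such an extension adds no entropy.
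\end{enumerate}

Now let $W$ be a compact metric space, $X \subset W \times \R^n$ a compact set, and $F$ a homeomorphism of $X$ that covers a homeomorphism of $W$.
Let $Y$ be the set of pairs $p = (x, y)$ of points of $X$ in the same fiber, on which $F$ acts diagonally.
Let $z(p) \in \R^n$ be the difference $y - x$ of the fiber coordinates.

\begin{lem}\label{lem:band}
Suppose that $z(Fp) = M(p)\, z(p)$ for a continuous $M: Y \to \calM$.
For every ergodic $\nu$ on $X$, there is a band $E^b$ such that the Lyapunov exponents $\lambda_1, \ldots, \lambda_d$ of the cocycle $M(x, x)$ on $E^b(x, x)$ satisfy
\begin{equation}\label{eq:band}
	h_\nu(X|W) \leq \min\Big\{ \sum_{i=1}^d \lambda_i^+,\ \sum_{i=1}^d (-\lambda_i)^+ \Big\},
	\qquad d \leq \kappa(G) + 1.
\end{equation}
\end{lem}

\begin{proof}
Take $Z$ and $\bar\nu$ from (E3).
The measure $\bar\nu$ is carried by $Y$, and $h_\nu(X|W) = h_\nu(X|Z)$ by (E2).

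\emph{Selecting the band.}
Decompose $z = z^1 + \cdots + z^r$ along the bands, so that $z^b(Fp) = M(p)\, z^b(p)$.
If $z^b$ and $z^{b'}$ with $b < b'$ were both nonzero on a set of positive $\bar\nu$-measure, then the positive function $|z^{b'}|/|z^b|$ would tend to zero along all orbits in this set, by Lemma~\ref{lem:dom}.
This contradicts Poincar\'e recurrence.
Each set $\{z^b \neq 0\}$ is invariant, so ergodicity gives a single $b$ with $z(p) \in E^b(p)$ for $\bar\nu$-almost every $p$.
This condition is closed.
Writing $X_\zeta$ for the support of $\nu_\zeta$, we obtain for almost every $\zeta$ that
\begin{equation}\label{eq:secant}
	z(x, y) \in E^b(x, y) \qquad \forall\, x, y \in X_\zeta.
\end{equation}
Lemma~\ref{lem:gap} gives $d = \dim E^b \leq \kappa(G) + 1$.

\emph{Counting within the band.}
Fix $q \geq 1$, and let $D_q(x)$ be the restriction of $M^{(q)}(x, x)$ to $E^b(x, x)$.
Let $\calP_\varepsilon$ partition $X$ according to the dyadic cubes of side $\varepsilon$ in $\R^n$.
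Suppose that $x, y \in X_\zeta$ lie in the same cell.
By \eqref{eq:secant} and the uniform continuity of $E^b$ and $M^{(q)}$, the vector $z(F^q x, F^q y)$ lies within distance $\varepsilon$ of the ellipsoid
\[
	\{ D_q(x)\, v : v \in E^b(x, x),\ |v| \leq \sqrt{n}\, \varepsilon \},
\]
provided that $\varepsilon$ is below a threshold independent of $x$, $y$, and $\zeta$.
Thus the part of $X_\zeta$ in the cell of $x$ is mapped by $F^q$ into at most $C \prod_i \max\{1, \sigma_i(D_q(x))\}$ cells, where $C$ depends only on $n$.
Therefore
\[
	H_\nu(F^{-q} \calP_\varepsilon \mid \calP_\varepsilon \vee Z)
	\leq \log C + \int \sum_{i=1}^d \big(\log \sigma_i(D_q(x))\big)^+ \, d\nu(x).
\]
The left side dominates the entropy of $F^q$ with respect to $\calP_\varepsilon$, conditioned on $Z$.
Letting $\varepsilon \to 0$ and using (E2), we bound $q\, h_\nu(X|Z)$ by the right side.
Divide by $q$ and let $q \to \infty$.
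The multiplicative ergodic theorem and bounded convergence give the first bound in \eqref{eq:band}.
The same count for $F^{-q}$, with the same band, gives the second.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:ti}}\label{ssec:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that $t_0 = 0$.
Since the Jacobian is bounded on the convex set $B$, the entropy can be computed at integer times.

\emph{Step 1: a compact extension.}
For integers $k \geq 0$, let $K_k := \xi(k, 0, K)$ and $\phi_k := \xi(k+1, k, \cdot)$.
For $x, y \in K_k$, let $M_k(x, y)$ be the transition matrix over $[k, k+1]$ of the averaged Jacobian
\[
	A(t) = \int_0^1 \J_x f\big(t,\ \theta\, \xi(t, k, y) + (1 - \theta)\, \xi(t, k, x)\big) \, d\theta.
\]
The matrix $A(t)$ is uniformly bounded and satisfies \eqref{eq:sign}, and
\begin{equation}\label{eq:diff}
	\phi_k(y) - \phi_k(x) = M_k(x, y)\, (y - x).
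\end{equation}
For $k < 0$, put $K_k := K$, $\phi_k(x) := x$, and $M_k := \Id$.
By admissibility, the maps $\phi_k$ and $M_k$ have a common modulus of continuity, and $M_k^{\pm 1}$ are uniformly bounded and block lower triangular.
Because $B$ is a box, the equations of the first $l$ components do not involve the later components.
Hence the $l$-th diagonal block of $M_k(x, y)$ depends only on the first $l$ components of $x$ and $y$, again with a common modulus of continuity.

Encode the $k$-th step by the compact set
\[
	\Gamma_k := \{ (x, y, \phi_k(x), M_k(x, y)) : x, y \in K_k \}.
\]
These sets form a precompact family in the Hausdorff metric.
By equicontinuity, each limit $\Gamma$ encodes a set $K_\Gamma$ and maps $\phi_\Gamma$, $M_\Gamma$ with all the properties just listed, including \eqref{eq:diff}.
Let $\Omega$ be the closure of the orbit of $\omega^* := (\Gamma_k)_{k \in \Z}$ under the shift $\vartheta$, in the product topology.
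Define
\[
	X := \{ (\omega, x) : \omega \in \Omega,\ x \in K_{\omega_0} \},
	\qquad
	F(\omega, x) := (\vartheta\omega, \phi_{\omega_0}(x)).
\]
Then $X$ is compact and $F$ is a homeomorphism.
The Bowen entropy of the fiber over $\omega^*$ is $h(f, 0, K)$.
By (E1), it suffices to bound $h_\nu(X|\Omega)$ for ergodic $\nu$.

By recurrence, $\nu$ lies over the backward or the forward limit set of $\omega^*$.
Over the former, $F$ is the identity and the entropy vanishes.
We may therefore replace $\Omega$ by the forward limit set.

\emph{Step 2: one component at a time.}
Let $X_l$ be the image of $X$ under $(\omega, x) \mapsto (\omega, x^1, \ldots, x^l)$.
By \eqref{eq:diff} and triangularity, $X = X_m \to \cdots \to X_0 = \Omega$ is a tower of factors, each carrying a homeomorphism.
Thus
\[
	h_\nu(X|\Omega) = \sum_{l=1}^m h_\nu(X_l|X_{l-1}).
\]
The extension $X_l \to X_{l-1}$ satisfies the hypothesis of Lemma~\ref{lem:band} for the graph $G_l$, with $M$ the $l$-th diagonal block of $M_{\omega_0}$.
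The estimate \eqref{eq:growth} passes to the forward limit set, so all exponents in \eqref{eq:band} are at most $\rho_l$.
If $h_\nu(X_l|X_{l-1}) > 0$, the second bound in \eqref{eq:band} shows that one exponent is negative.
Then at most $\kappa(G_l)$ are positive, and the first bound gives $h_\nu(X_l|X_{l-1}) \leq \kappa(G_l)\, \rho_l^+$.
Summing over $l$ proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ti}]
Let $\varphi_s$ be the flow, $X$ the forward limit set of the set $K$, and $F := \varphi_1$.
By the variational principle, it suffices to bound the entropy of an $F$-ergodic measure $\nu$ on $X$, and we may assume that this entropy is positive.
Apply Lemma~\ref{lem:band} with $W$ a point and $M$ as in \eqref{eq:diff}, and keep the notation of its proof.
We claim that $f(x) \in E^b(x, x)$ for almost every $x$.

Almost every point is nonperiodic and is not an equilibrium.
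Moreover, $\bar\nu$-almost every pair lies on two different orbits of the flow.
Otherwise, by ergodicity, $x = \varphi_s y$ almost everywhere with a constant $s$, which would make each $\nu_\zeta$ a point mass and the entropy zero.

For each $s$, the image of $\bar\nu$ under $(x, y) \mapsto (x, \varphi_s y)$ is $F$-invariant.
By the recurrence argument in Lemma~\ref{lem:band}, $\varphi_s y - x$ lies in one of the bands at $(x, \varphi_s y)$.
This holds for almost every pair and all rational $s$, hence for all real $s$.
The vector never vanishes, so by continuity its band does not depend on $s$.
Thus $\varphi_s y - x \in E^b(x, \varphi_s y)$ for all $s$.
This closed condition extends to all $x, y \in X_\zeta$, for almost every $\zeta$.
Taking $y = x$, dividing by $s$, and letting $s \to 0$ proves the claim.

The vector $f(x)$ has exponent zero, and another exponent in \eqref{eq:band} is negative.
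Hence at most $\kappa(G) - 1$ exponents are positive, and each is at most $\rho$.
\end{proof}

\subsection{A transition matrix with a long nilpotent block}\label{ssec:nil}
A \emph{shear} is a matrix $\Id + \tau s E_{ij}$, where $\tau \geq 0$ and $s$ is permitted on the arc $j \to i$.
Let $\calS$ be the set of finite products of shears and positive diagonal matrices.
Define $\calS_0$ in the same way with nonnegative diagonal matrices, so that coordinates may also be erased.

\begin{lem}\label{lem:nil}
Let $\kappa := \kappa(G) \geq 1$.
There are $M \in \calS_0$ and a projection $\Pi$ commuting with $M$ such that $M$ is invertible on the range of $\Pi$, and $N := M(\Id - \Pi)$ satisfies
\[
	N^{\kappa+1} = 0, \qquad e_1^\top N^\kappa e_1 \neq 0.
\]
\end{lem}

\begin{proof}
\emph{Step 1: an adapted basis.}
If the shear parameters were unrestricted, commutators along directed paths would give all elementary matrices, and the products would fill $\{\det > 0\}$.
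By Sard's theorem, one of the countably many product maps has rank $n^2$ somewhere.
Being polynomial, it has this rank on a dense set of parameters, and in particular at parameters with the permitted signs.
Hence the interior $\calU$ of $\calS$ is nonempty.
Clearly $\calS\calU \subset \calU$ and $\calU\calS \subset \calU$.

Choose an element of $\calU$ whose eigenvalues are simple and have arguments in $\pi\mathbb{Q}$.
One of its powers is diagonalizable with positive eigenvalues.
Perturbing this power, we obtain
\[
	Q = V \diag(\beta_1, \ldots, \beta_n)\, V^{-1} \in \calU, \qquad \beta_1 > \cdots > \beta_n > 0,
\]
where all minors of $V$ and $V^{-1}$ are nonzero.
Let $v_1, \ldots, v_n$ be the columns of $V$, and let $\Delta_k(A)$ be the $k$-th leading principal minor of $V^{-1} A V$.

\emph{Step 2: reduction to monomial matrices.}
In this step, matrices are written in the basis $v_1, \ldots, v_n$.
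Call a matrix \emph{monomial} if each row and column has at most one nonzero entry.
By Gaussian elimination, every $A \in \calS_0$ factors as $A = L P U$, where $L$ and $U$ are lower and upper triangular with unit diagonal and $P$ is monomial.
The matrices $A$ and $P$ have the same rank and the same minors $\Delta_k$.

Since the $\beta_i$ decrease, $Q^q L^{-1} Q^{-q} \to \Id$ and $Q^{-q} U^{-1} Q^q \to \Id$ as $q \to \infty$.
As $Q$ is an interior point, for large $q$ we have
\[
	Q^{q+1} L^{-1} = \big(Q \cdot Q^q L^{-1} Q^{-q}\big)\, Q^q \in \calS,
	\qquad
	U^{-1} Q^{q+1} = Q^q \big(Q^{-q} U^{-1} Q^q \cdot Q\big) \in \calS.
\]
Therefore $\calS_0$ contains $Q^{q+1} P Q^{q+1}$, a monomial matrix with the same pattern of nonzero entries as $P$.

\emph{Step 3: an unbalanced index gives a transposition.}
Suppose that $\Delta_k$ has no zero on $\calS$.
Since $\calS$ is connected and contains $\Id$, we get $\Delta_k \geq 0$ on its closure, which contains $\calS_0$.
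For a $k$-element set $J$, let $\pi_J \in \calS_0$ be the projection onto the original coordinates in $J$.
For $A \in \calS$, the Cauchy--Binet formula gives
\[
	0 \leq \Delta_k(\pi_I A \pi_J) = \det\big((V^{-1})_{[k], I}\big)\, \det(A_{I,J})\, \det(V_{J, [k]}),
	\qquad [k] := \{1, \ldots, k\}.
\]
Taking $A = \Id$ and $I = J$ shows that the two outer minors have a common sign $\epsilon_J$.
For a move from $J$ to $I$ and the corresponding shear $A = \Id + s E_{ij}$, the middle factor is the sign of the move, which must therefore be $\epsilon_I \epsilon_J$.
So $k$ is balanced.

Thus, if $k$ is not balanced, $\Delta_k(A) = 0$ for some $A \in \calS$.
Replacing $A$ by $QA$, we may assume that $A \in \calU$.
The set $\{\Delta_k = 0\}$ is the image of a vector space under a polynomial map, obtained by writing the leading block as a product of a $k \times (k-1)$ and a $(k-1) \times k$ matrix.
The polynomial $\prod_{j \neq k} \Delta_j$ does not vanish identically on this set, as the transposition $(k\ k{+}1)$ shows.
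Hence we can perturb $A$ within $\calU$ so that $\Delta_k$ is its only vanishing leading minor.
Its monomial factor then has the pattern of $(k\ k{+}1)$.
By Step~2, $\calS_0$ contains a monomial matrix with this pattern.

\emph{Step 4: the nilpotent block.}
By Lemma~\ref{lem:gap}, there is an index $p$ such that $p + \kappa < n$ and none of $p+1, \ldots, p+\kappa$ is balanced.
By Step~3, $\calS_0$ contains a matrix $P_1$ that, up to nonzero factors, acts as the cycle
\[
	v_{p+1} \mapsto v_{p+2} \mapsto \cdots \mapsto v_{p+\kappa+1} \mapsto v_{p+1}
\]
and fixes the other basis vectors.

Next, take $J$ with $p + \kappa$ elements and generic $A_1, A_2 \in \calU$.
Then $A_1 \pi_J A_2$ has rank $p + \kappa$ and nonzero minors $\Delta_1, \ldots, \Delta_{p+\kappa}$.
By Step~2, $\calS_0$ contains a matrix $P_2$ that rescales $v_1, \ldots, v_{p+\kappa}$ by nonzero factors and annihilates the remaining basis vectors.

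Let $M := P_1 P_2$, and let $\Pi$ project onto $v_1, \ldots, v_p$ along the other basis vectors.
Up to nonzero factors, $N$ sends $v_i$ to $v_{i+1}$ for $p < i \leq p + \kappa$, and it annihilates all other $v_i$.
So $N^{\kappa+1} = 0$, and $e_1^\top N^\kappa e_1$ is a nonzero multiple of $V_{1, p+\kappa+1} (V^{-1})_{p+1, 1} \neq 0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:zero}}\label{ssec:sharp}
The nilpotent block acts as a delay line.
A bounded nonlinear signal injected into it is amplified for $\kappa$ periods, is read back, and then disappears.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\kappa_l := \kappa(G_l)$.
If $\kappa_l \geq 1$, take $M_l$, $\Pi_l$, and $N_l$ from Lemma~\ref{lem:nil} for $G_l$.
Otherwise let $M_l := 0$.
Within each component, let $e_1$ be the first basis vector and let $\psi(x^l) := x^l + \frac12 \sin(e_1^\top x^l)\, e_1$.
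For $T > T_0$, with $T_0$ chosen below, define a map $\Psi$ componentwise by
\[
	\Psi^l(x) := \Lambda_l M_l\, \psi(x^l), \qquad \Lambda_l := e^{\rho_l (T - T_0)}.
\]

\emph{Step 1: realizing $\Psi$ approximately.}
Each component performs the factors of $\Psi^l$ in consecutive time slots.
\begin{itemize}
	\item The map $\psi$ is produced by the isotopy $y \mapsto y + \frac{s}{2} \sin y$, $s \in [0, 1]$, of the first coordinate. Its generating vector field has derivative at most $1$ in absolute value, and we run it at speed $\rho_l$.
	\item A shear is produced by $\dot x_i = \pm \frac{\gamma}{2} x_j$.
	\item A positive diagonal matrix is produced by a diagonal linear system with rates at most $\rho_l$. A zero entry is approximated by a very negative rate, without lengthening the slot.
	\item The factor $\Lambda_l$ is produced by $\dot x^l = \rho_l x^l$ in time $T - T_0$.
\end{itemize}
In each slot, reparametrize time with a smooth speed in $[0, 1]$ that vanishes near the endpoints.
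This costs at most one extra time unit per slot.
Choose $T_0$, independently of $T$, so that everything fits in $[0, T]$, and let a component rest when it has finished.
Extend periodically, and add $\pm\delta x_j$ to the $i$-th equation for each arc $j \to i$ of $G$ labeled $\pm$, where $0 < \delta \leq \gamma/2$.

We obtain smooth, globally Lipschitz systems \eqref{eq:linear-coupling} that satisfy \eqref{eq:sign} and the required bounds on $\partial_{x_i} g_i$ and $a_{ij}$.
By first making the erasing rates large and then $\delta$ small, we can make the period map $\tilde\Psi$ arbitrarily close to $\Psi$ on any given compact set.

\emph{Step 2: orbits with prescribed symbols.}
For large $T$, every nonzero eigenvalue of $\Lambda_l M_l$ lies outside the unit circle.
Hence, for sequences $u^l_k \in [-\frac14, \frac14]$ and $w_k \in \R^n$ with $|w_k| \leq \eta \leq 1$, the recursion
\begin{equation}\label{eq:rec}
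	x^l_{k+1} = \Lambda_l M_l\, (x^l_k + u^l_k e_1) + w^l_k, \qquad k \in \Z,
\end{equation}
has a unique bounded solution.
It is given by convolution with a summable kernel.
So it depends continuously on $(u, w)$ in the product topology, and it lies in a closed ball $D$ that does not depend on $u$, $w$, or $\eta$.

Fix $l$ with $\kappa_l \geq 1$ and suppress this index.
For $w = 0$, the solution is
\[
	x_k = \sum_{j=1}^{\kappa} (\Lambda N)^j e_1\, u_{k-j} - \sum_{j \geq 0} (\Lambda M)^{-j}\, \Pi e_1\, u_{k+j},
\]
where the inverse is taken on the range of $\Pi$.
In the first coordinate $y_k := e_1^\top x_k$, the coefficient of $u_{k-\kappa}$ is
\[
	\theta := \Lambda^\kappa\, e_1^\top N^\kappa e_1,
\]
and the absolute values of all other coefficients sum to $O(\Lambda^{\kappa-1})$.
Taking $T$ large and then $\eta$ small, we therefore have $|\theta| \geq 16$ and
\begin{equation}\label{eq:tap}
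	y_k = \theta\, u_{k-\kappa} + R_k(u, w), \qquad |R_k(u, w)| \leq |\theta|/16,
\end{equation}
in every such component.
Use Step~1 to arrange that $|\tilde\Psi - \Psi| \leq \eta$ on $D$.

In each of these components, prescribe integers $(s_k)_{k \in \Z}$ with $2\pi |s_k| \leq |\theta|/16$.
Define a map $(u, w) \mapsto (u', w')$ by
\[
	u'_{k-\kappa} := \frac{2\pi s_k + \arcsin(2 u_k) - R_k(u, w)}{\theta}
\]
in each of these components, by $u' := 0$ in the others, and by $w'_k := \tilde\Psi(x_k) - \Psi(x_k)$ for the full solution $x_k$ of \eqref{eq:rec}.
Since $|u'_k| \leq 3/16$ and $|w'_k| \leq \eta$, this is a continuous self-map of a compact convex set of sequences.
By the Schauder--Tychonoff theorem, it has a fixed point.

At the fixed point, \eqref{eq:tap} gives $y_k = 2\pi s_k + \arcsin(2 u_k)$, so $u_k = \frac12 \sin y_k$.
Thus \eqref{eq:rec} becomes $x_{k+1} = \tilde\Psi(x_k)$.
We have found an orbit in $D$ with $|y_k - 2\pi s_k| \leq \pi/6$ for all $k$, simultaneously in all components with $\kappa_l \geq 1$.

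\emph{Step 3: boundedness and counting.}
The solutions through these orbits stay in a common cube.
Subtract $\chi(x_i)$ from each $g_i$, where $\chi$ is smooth, odd, nondecreasing, superlinear, and zero on the range of that cube.
This preserves those solutions and the bounds on $\partial_{x_i} g_i$, and it makes all large cubes forward invariant.
Let $K$ be one of them.
The resulting system is admissible for $G$.

Component $l$ has at least $|\theta_l|/(32\pi)$ choices of symbol per period, and different symbols give states at distance more than $5$.
Hence
\[
	h(f, 0, K) \geq \frac{1}{T} \sum_{l:\, \kappa_l \geq 1} \log \frac{|\theta_l|}{32\pi}
	= \sum_{l=1}^m \kappa_l\, \rho_l + O(1/T).
\]
Choosing $T$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Theorem~\ref{thm:upper} shows that (c) implies (a), and (a) clearly implies (b).
Suppose that (c) fails, so that $\kappa(G) \geq 1$.
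Fix a map $\Psi$ from the preceding proof for which some component has more than one symbol.
We realize it again, with a different period and with $\partial_{x_i} g_i \leq 0$.

Shears and diagonal matrices with entries in $[0, 1]$ need no positive diagonal rates.
Neither does $e^{-1} \psi$, which is obtained by multiplying the isotopy in Step~1 by $e^{-s}$.
All scalar factors can be collected next to a singular diagonal factor of $M_l$, which exists because $M_l$ is singular.
It remains to realize $\Lambda' \pi$ within a component with $\kappa_l \geq 1$, where $\Lambda' > 0$ and $\pi$ erases one coordinate.

If $x_i = 0$ and $j \to i$ is an arc, then a shear followed by erasing $x_j$ transfers the value at $j$ to $i$, multiplied by $\pm\tau$ for any chosen $\tau > 0$.
Let the empty position travel backward along a closed directed walk through all vertices of the component.
Every remaining value is transferred at least once.
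With all $\tau = 1$, the result is a signed permutation of these values, so repeating the walk eventually gives the identity.
Using $\tau = \Lambda'$ in the first transfer of each value gives $\Lambda' \pi$.

Now add $-\delta x_i$ to each $g_i$, along with the signed couplings of size $\delta$.
Steps~2 and~3 use only the closeness of $\tilde\Psi$ to $\Psi$, so they give positive entropy for small $\delta$.
Speeding up time by the factor $1/\delta$ gives $\partial_{x_i} g_i \leq -1$.
Hence (b) fails.
\end{proof}

\section{Conclusion}\label{sec:end}
For admissible time-varying networks of scalar subsystems, we found the best constant in the entropy bounds of \cite{YL} on every signed graph.
For each strongly connected component, it is one less than the largest gap between balanced indices.
The upper bound holds because entropy is carried by one band, which must contain a contracting direction.
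The bound is sharp because the widest band can be turned into a delay line at a cost that does not grow with the period.

Three questions remain open here.
We have not determined the optimal constant for time-invariant systems.
We do not know whether Theorem~\ref{thm:upper} holds without uniform continuity of the Jacobian, or with $c = 0$ in \eqref{eq:sign}.
Finally, our extremal systems are weakly coupled, so better bounds may exist when the magnitudes of the couplings are prescribed together with their signs.

\appendix
\section{Proofs of technical lemmas}\label{apx}
\subsection{Proof of Lemma~\ref{lem:gap}}
Let $1 \leq k \leq n-1$, so that every arc is used by some move.
If $G$ is inconsistent, there are two moves of opposite signs between the same two sets, and $k$ is not balanced.
The only gap then has length $n$, as required.

Let $G$ be consistent.
The condition on $\epsilon_I \epsilon_J$ is symmetric, so we may allow moves in both directions along each undirected edge.
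Then $k$ is balanced if and only if the signs along every closed sequence of moves have product $1$.
This product equals the product of the signs of the edges traversed, times the sign of the resulting permutation of the tokens.

On a path, a closed sequence returns each token to its place and crosses each edge an even number of times.
All indices are balanced, and all gaps equal $1$.

On a cycle whose edge signs have product $s$, a closed sequence shifts the tokens cyclically by some number $q$ of places, and the net number of crossings of each edge is $q$.
Its sign is $(s(-1)^{k-1})^q$, and $q = 1$ occurs.
So $k$ is balanced exactly when $s = (-1)^{k-1}$.
Since $n \geq 3$, the largest gap is $2$.

Otherwise, some vertex $o$ has three distinct neighbors $i_1, i_2, i_3$, and $n \geq 4$.
For $2 \leq k \leq n-2$, place tokens at $i_1$ and $i_2$, leave $o$ and $i_3$ empty, and put the other tokens elsewhere.
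The moves
\[
	i_1 \to o \to i_3, \qquad i_2 \to o \to i_1, \qquad i_3 \to o \to i_2
\]
exchange two tokens and cross each of three edges twice.
Their signs have product $-1$, so $k$ is not balanced.

The index $1$ is balanced exactly when every cycle has positive sign, that is, when $G$ is cooperative.
For $k = n-1$, moves correspond to steps of the empty position.
Taking it around a cycle of length $\ell$ permutes $\ell - 1$ tokens cyclically.
Hence $n-1$ is balanced exactly when every cycle of length $\ell$ has sign $(-1)^\ell$, that is, when $G$ is competitive.
The largest gap is therefore $n-2$, $n-1$, or $n$, in agreement with Definition~\ref{dfn:kappa}.
\qed

\subsection{Proof of Lemma~\ref{lem:dom}}
If $r = 1$, there is nothing to prove.
Let $k$ be balanced with $1 \leq k \leq n-1$, so that no arc is labeled $*$.
Let $H$ be the adjacency matrix of the moves on $k$-element sets.
It is irreducible.
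Indeed, to replace an occupied vertex $j$ by an empty vertex $i$, take a simple directed path from $j$ to $i$.
Advance the last token on the path to $i$, the preceding token to the place just vacated, and so on.

Let $\Phi(t)$ be the transition matrix of a system $\dot z = A(t) z$ as in the definition of $\calM$.
Its exterior power $\wedge^k \Phi(t)$ solves the linear equation given by the $k$-th additive compound of $A(t)$.
In the basis $(\epsilon_J e_J)$, balance and \eqref{eq:sign} show that this compound is entrywise at least $cH - L' \Id$, where $L'$ depends only on $L$ and $n$.
By comparison, $\wedge^k \Phi(1) \geq e^{-L'} e^{cH}$ entrywise, and the right side has positive entries.
So the entries of $\wedge^k M$ lie between two positive constants, uniformly over $M \in \calM$.

By Birkhoff's contraction theorem \cite{Birkhoff}, the columns of a product of $q$ such matrices make angles $O(\beta^q)$ with each other, for some $\beta < 1$.
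The product is therefore within relative distance $O(\beta^q)$ of a matrix of rank one.
It follows that
\[
	\frac{\sigma_{k+1}(M^{(q)}(p))}{\sigma_k(M^{(q)}(p))}
	= \frac{\sigma_2(\wedge^k M^{(q)}(p))}{\sigma_1(\wedge^k M^{(q)}(p))}
	\leq C \beta^q \qquad \forall\, p \in Y,\ q \geq 1.
\]
For a continuous invertible cocycle over a homeomorphism of a compact space, this uniform gap is equivalent to a continuous invariant splitting in which a $k$-dimensional bundle dominates its complement \cite[Th.~A]{BG}.
Dominated splittings of different indices are nested \cite[App.~B]{BDV}.
Their common refinement over all balanced indices is the required splitting.
\qed

\end{document}
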